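\documentclass[12pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\title[A short proof of convergence to scalar curvature]{A short proof that scalar Ollivier-Ricci curvature converges to scalar curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\SORC}{SORC}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
Hickok and Blumberg showed that, in a random geometric graph on a compact manifold, a rescaled weighted average of the Ollivier-Ricci curvatures at a node converges in probability to scalar curvature. We give a short proof of their theorem. It uses one Chernoff bound and Ollivier's expansion for geodesic balls, which we also prove in the form needed. The argument yields convergence at all nodes simultaneously, with a rate, for a wider range of connection thresholds.
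\end{abstract}

\maketitle

\section{Introduction}

The Ricci curvature of a Riemannian manifold assigns a number to each tangent direction, and averaging over the directions at a point gives a multiple of the scalar curvature. On a graph, the edges at a node take the place of directions. Ollivier \cite{ollivier} assigned a curvature $\kappa_G(x,y)$ to an edge by comparing its length $w(x,y)$ with the cost of transporting the neighbors of $x$ to those of $y$. For graphs sampled from a manifold, van der Hoorn et al.\ \cite{hoorn} proved that this recovers Ricci curvature in the limit, and Garc\'ia Trillos and Weber \cite{trillos_weber} gave finite-sample error bounds.

Hickok and Blumberg \cite{HB} found a corresponding average over edges. They defined the \emph{scalar Ollivier-Ricci curvature}
\begin{equation}\label{eq:sorc}
    \SORC(x) := \frac{1}{\deg(x)} \sum_{y \sim x} w(x,y)^2 \kappa_G(x,y)\,.
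\end{equation}
Their main theorem \cite[Theorem 5.8]{HB} concerns the random geometric graph $G_N$ with $N$ uniform nodes on a compact $n$-manifold and connection threshold $\epsilon_N = N^{-\alpha}$, where $n \geq 2$ and $0 < \alpha < \frac{1}{6n}$. It states that $2(n+2)^2\epsilon_N^{-4}\SORC(x_N) - S(x_N) \to 0$ in probability, where $x_N$ is a node of $G_N$ and $S$ is the scalar curvature.

\subsection*{Contributions}

We prove the following statement. It contains the theorem of Hickok and Blumberg, since $3n+4 < 6n$ for $n \geq 2$.

\begin{theorem}[see Theorem \ref{thm:main}]
If $0 < \alpha < \frac{1}{3n+4}$, then as $N \to \infty$,
\[
    \max_{x \in G_N} \Big| \frac{2(n+2)^2}{\epsilon_N^4} \SORC(x) - S(x) \Big| \xrightarrow{\ \p\ } 0\,.
\]
\end{theorem}

The only earlier proof that we know is the one in \cite{HB}, which has about twenty lemmas. We keep the plan, used in \cite{hoorn, HB}, of comparing transport on the graph with transport on the manifold. Three changes reduce the work to three short lemmas.

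First, we never divide by the length of an edge. The weight in \eqref{eq:sorc} cancels the denominator of $\kappa_G$, so an additive estimate for the transport cost suffices. This removes the study of the heavy-tailed ratios $\epsilon_N/w(x,y)$, including the separate truncation argument for $n=2$ \cite[Section 5.1 and Appendix A]{HB}.

Second, we cut the ball around each node into small cells and count the neighbors in each cell. This replaces the global matching theorem of Garc\'ia Trillos et al.\ \cite{GGHS}, the annulus estimates that restrict it to a ball, and the sampling lemma of Bernstein et al.\ \cite{bernstein}, all of which are used in \cite[Section 4]{HB}.

Third, the same counts control the average of Ricci curvature over the neighbors, because that average is the integral of a Lipschitz function. The variance estimates and the conditioning on degrees in \cite[Section 3]{HB} are therefore not needed.

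\section{Background and Assumptions}

\subsection{Riemannian geometry and curvature}

Let $(M,g)$ be a smooth compact Riemannian manifold without boundary, of dimension $n \geq 2$. We write $d_M$ for its distance, $B(x,r)$ for its open balls, and $S(x) = \tr \Ric_x$. The positive constants $c$ and $C$, and those implicit in $\bigO(\cdot)$, depend only on $M$.

In normal coordinates $u = \log_x y$, uniformly in $x$ and for small $|u|$,
\begin{equation}\label{eq:normal}
    g = I + \bigO(|u|^2)\,.
\end{equation}
In particular, $\vol B(x,r) \geq c r^n$ for small $r$. For a quadratic form $Q$ on $\R^n$ and the uniform probability measure $\lambda_\epsilon$ on the Euclidean ball $\{|u| < \epsilon\}$, we have the classical formula
\begin{equation}\label{eq:trace}
    \int Q \, d\lambda_\epsilon = \frac{\epsilon^2}{n+2} \tr Q\,.
\end{equation}
It follows from symmetry and $\int |u|^2 d\lambda_\epsilon = n\epsilon^2/(n+2)$.

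\subsection{Random geometric graphs}\label{sec:setting}

The nodes of $G_N$ are $N$ independent uniform points of $M$; they are almost surely distinct. Distinct nodes $x,y$ are adjacent, written $x \sim y$, when $d_M(x,y) < \epsilon$, and then $w(x,y) = d_M(x,y)$. Let $d_G$ be the weighted shortest-path metric, so that $d_G \geq d_M$.

We take $\epsilon = \epsilon_N = N^{-\alpha}$ with $0 < \alpha < \frac{1}{3n+4}$, and fix $\gamma \in (0,1]$ small enough that
\[
    \theta := 1 - \alpha\big(3n+4+(n+2)\gamma\big) > 0\,.
\]
The cells will have size comparable to $\delta := \epsilon^{3+\gamma}$. By the definition of $\theta$,
\begin{equation}\label{eq:scales}
    N \delta^n (\delta/\epsilon)^2 = N^\theta\,.
\end{equation}
We always assume that $N$ is sufficiently large in terms of $M$, $\alpha$ and $\gamma$. In particular, $16\delta \leq \epsilon$.

\subsection{Ollivier-Ricci curvature}

The Wasserstein distance $W_1^M(\mu,\nu)$ is the infimum of $\int d_M \, d\pi$ over couplings $\pi$ of the probability measures $\mu$ and $\nu$. Using $d_G$ instead gives $W_1^G$. Integrating against a coupling shows that
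\begin{equation}\label{eq:lipschitz}
    \Big| \int f \, d\mu - \int f \, d\nu \Big| \leq L \, W_1^M(\mu,\nu)
\end{equation}
if $f$ is $L$-Lipschitz on a set carrying both measures. The same holds for any other metric.

\begin{definition}
Let $\mu_x^G$ be the uniform probability measure on the neighbors of a node $x$. The \emph{Ollivier-Ricci curvature} of an edge is $\kappa_G(x,y) = 1 - W_1^G(\mu_x^G,\mu_y^G)/w(x,y)$.
\end{definition}

At an isolated node we set $\SORC(x) = 0$. The continuous counterpart of $\mu_x^G$ is the normalized volume measure $\mu_x^M$ on $B(x,\epsilon)$. Like \cite{HB}, we rely on the following expansion.

\begin{theorem}[{Ollivier \cite[Example 7]{ollivier}}]\label{thm:ollivier}
Let $\epsilon$ be sufficiently small. If $v \in T_xM$ is a unit vector and $y = \exp_x(\ell v)$ with $0 < \ell < \epsilon$, then
\[
    W_1^M(\mu_x^M,\mu_y^M) = \ell \Big( 1 - \frac{\epsilon^2 \Ric_x(v,v)}{2(n+2)} \Big) + \bigO(\epsilon^4)\,.
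\]
\end{theorem}

Ollivier obtains the sharper error $\bigO(\ell\epsilon^3)$. Appendix \ref{sec:appendix} proves the version above, and a reader who accepts the citation can skip it.

\section{Averaging Ricci curvature gives scalar curvature}

For $y \in B(x,\epsilon)$, put $q_x(y) := \Ric_x(\log_x y, \log_x y)$. The next lemma is a deterministic substitute for \cite[Lemma 3.5]{HB}.

\begin{lemma}\label{lem:mean}
For every $x \in M$ and every probability measure $\nu$ on $B(x,\epsilon)$,
\[
    \int q_x \, d\nu = \frac{\epsilon^2 S(x)}{n+2} + \bigO\big(\epsilon^4 + \epsilon \, W_1^M(\nu,\mu_x^M)\big)\,.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:normal}, in normal coordinates $\mu_x^M$ has density $1 + \bigO(\epsilon^2)$ with respect to $\lambda_\epsilon$. Since $q_x = \bigO(\epsilon^2)$, formula \eqref{eq:trace} gives the case $\nu = \mu_x^M$. A minimizing geodesic between two points of $B(x,\epsilon)$ stays in $B(x,2\epsilon)$, where the formula for $q_x$ defines a function with gradient $\bigO(\epsilon)$. Thus $q_x$ is $\bigO(\epsilon)$-Lipschitz on $B(x,\epsilon)$, and \eqref{eq:lipschitz} gives the general case.
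\end{proof}

\section{Transport on the graph approximates transport on the manifold}

Call a node $x$ \emph{good} if
\begin{enumerate}
    \item[(a)] every point of $B(x,\epsilon)$ is within distance $4\delta$ of a neighbor of $x$, and
    \item[(b)] $W_1^M(\mu_x^G,\mu_x^M) \leq 8\delta$.
\end{enumerate}
Condition (a) ensures that $x$ has a neighbor, so that $\mu_x^G$ is defined.

\subsection{Bounding $W_1^M(\mu_x^G,\mu_x^M)$}

This is the only probabilistic step. Matching mass inside the cells of a partition is a standard device; see \cite{dudley, boissard}. We use Chernoff's bound \cite[Corollary 4.6]{MU}: a binomial variable $Y$ with mean $m$ satisfies $\p[\,|Y-m| \geq \eta m\,] \leq 2e^{-\eta^2 m/3}$ for $0 < \eta < 1$.

\begin{lemma}\label{lem:good}
With probability at least $1 - 2N^2 e^{-cN^\theta}$, every node is good.
\end{lemma}
\begin{proof}
Condition on the position $x$ of one of the $N$ sample points. Choose a maximal set $Z \subseteq B(x,\epsilon-\delta)$ whose points are at mutual distance at least $\delta$. Partition $B(x,\epsilon)$ into cells by assigning each point to its nearest point of $Z$, breaking ties in a fixed order. By maximality, every point of $B(x,\epsilon)$ is within $2\delta$ of $Z$, so the cells have diameter at most $4\delta$. The cell of $z$ contains $B(z,\delta/2)$, so it has volume at least $c\delta^n$. Hence there are $\bigO(\delta^{-n})$ cells, which is at most $N$ by \eqref{eq:scales}.

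The number of neighbors of $x$ in a cell $A$ is binomial with mean
\[
    m_A = (N-1)\vol(A)/\vol(M) \geq cN\delta^n\,.
\]
Take $\eta = \delta/\epsilon$. By Chernoff's bound and \eqref{eq:scales}, with probability at least $1 - 2Ne^{-cN^\theta}$ every cell $A$ contains between $(1-\eta)m_A$ and $(1+\eta)m_A$ neighbors.

Suppose that this happens. Every cell then contains a neighbor, which gives (a). Also,
\[
    \mu_x^G(A) \geq \frac{1-\eta}{1+\eta}\,\mu_x^M(A) \geq (1-2\eta)\,\mu_x^M(A)\,.
\]
So we can couple $\mu_x^G$ and $\mu_x^M$ by matching mass $(1-2\eta)\mu_x^M(A)$ inside each cell $A$, and matching the remaining mass $2\eta$ arbitrarily inside $B(x,\epsilon)$. The cost is at most $4\delta + 2\eta \cdot 2\epsilon = 8\delta$, which gives (b). A union bound over the $N$ sample points finishes the proof.
\end{proof}

\subsection{Bounding $|W_1^G(\mu_x^G,\mu_y^G) - W_1^M(\mu_x^M,\mu_y^M)|$}

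We follow a geodesic by a chain of nearby nodes, as in \cite{bernstein}. Four steps are enough here.

\begin{lemma}\label{lem:transport}
If every node is good, then every edge $(x,y)$ satisfies
\[
    |W_1^G(\mu_x^G,\mu_y^G) - W_1^M(\mu_x^M,\mu_y^M)| \leq 40\delta\,.
\]
\end{lemma}
\begin{proof}
Let $u \sim x$ and $u' \sim y$, so that $d_M(u,u') < 3\epsilon$. Take equally spaced points $u = p_0, p_1, \dots, p_4 = u'$ on a minimizing geodesic, and put $u_0 = u$. If $u_{j-1}$ is a node within $4\delta$ of $p_{j-1}$, then
\[
    d_M(u_{j-1},p_j) < 4\delta + 3\epsilon/4 \leq \epsilon\,.
\]
For $j = 1,2,3$ in turn, (a) therefore supplies a neighbor $u_j$ of $u_{j-1}$ within $4\delta$ of $p_j$. For $j = 4$, the inequality says that $u'$ is adjacent or equal to $u_3$. Replacing $p_j$ by $u_j$ lengthens the chain by at most $8\delta$ for each $j = 1,2,3$, so
\[
    d_M(u,u') \leq d_G(u,u') \leq d_M(u,u') + 24\delta\,.
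\]
Integrating against couplings shows that $W_1^G(\mu_x^G,\mu_y^G)$ is within $24\delta$ of $W_1^M(\mu_x^G,\mu_y^G)$. By (b) and the triangle inequality, the latter is within $16\delta$ of $W_1^M(\mu_x^M,\mu_y^M)$.
\end{proof}

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $\alpha$, $\gamma$ and $\theta$ be as in Section \ref{sec:setting}. For all sufficiently large $N$, with probability at least $1 - 2N^2e^{-cN^\theta}$,
\[
    \max_{x \in G_N} \Big| \frac{2(n+2)^2}{\epsilon_N^4} \SORC(x) - S(x) \Big| \leq C\epsilon_N^{\gamma}\,.
\]
In particular, $\big|2(n+2)^2\epsilon_N^{-4}\SORC(x_N) - S(x_N)\big| \to 0$ in probability, however the nodes $x_N \in G_N$ are chosen.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:good}, we may assume that every node is good. For an edge $(x,y)$ of length $\ell < \epsilon$, Lemma \ref{lem:transport} and Theorem \ref{thm:ollivier} give
\[
    \ell^2 \kappa_G(x,y) = \ell\big(\ell - W_1^G(\mu_x^G,\mu_y^G)\big) = \frac{\epsilon^2}{2(n+2)}\,q_x(y) + \bigO(\epsilon^5 + \epsilon\delta)\,.
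\]
Average over the neighbors $y$ of $x$, and then apply Lemma \ref{lem:mean} and (b):
\[
    \SORC(x) = \frac{\epsilon^2}{2(n+2)} \int q_x \, d\mu_x^G + \bigO(\epsilon^5 + \epsilon\delta) = \frac{\epsilon^4 S(x)}{2(n+2)^2} + \bigO(\epsilon^5 + \epsilon\delta)\,.
\]
Since $\epsilon^5 \leq \epsilon\delta = \epsilon^{4+\gamma}$, the theorem follows.
\end{proof}

\section{Conclusions}

Once each small cell holds about its expected number of points, the convergence of scalar Ollivier-Ricci curvature is deterministic, and neither short edges nor surfaces need special treatment. The failure probabilities in Theorem \ref{thm:main} are summable, so the convergence is also almost sure whenever the graphs $G_N$ are defined on a common probability space. We have not revisited the results on individual edges in \cite[Propositions 4.9 and 4.11]{HB}, on which the main theorem does not depend.

\appendix

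\section{Technical Details}\label{sec:appendix}

Here we prove Theorem \ref{thm:ollivier}. As in \cite[Section 8]{ollivier}, we use coordinates along the geodesic from $x$ to $y$, a transport map for the upper bound, and a Lipschitz function for the lower bound. There, and in the detailed treatment of Arnaudon et al.\ \cite{ALP}, the function is the signed distance to a hypersurface. We instead modify the metric slightly so that translation is an isometry. The map and the function are then both explicit.

\begin{proof}[Proof of Theorem \ref{thm:ollivier}]
\emph{Coordinates.} Let $\sigma(t) = \exp_x(tv)$, and let $\dot\sigma, E_1, \dots, E_{n-1}$ be a parallel orthonormal frame along $\sigma$. In the Fermi coordinates $(t,z) \mapsto \exp_{\sigma(t)}\big(\sum_i z_iE_i(t)\big)$, we have $x = (0,0)$ and $y = (\ell,0)$. These charts depend smoothly on the initial frame, which ranges over a compact set, so all estimates below are uniform.

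Along the geodesic $s \mapsto (t,sz)$, the fields $\partial_t$ and $s\,\partial_{z_i}$ are Jacobi fields whose initial values and derivatives are $(\dot\sigma,0)$ and $(0,E_i)$. The Jacobi equation gives the standard expansions
\begin{equation}\label{eq:fermi}
    g(t,z) = I + \bigO(|z|^2)\,, \qquad a(z) := |\partial_t|_{g(0,z)} = 1 - \tfrac12 \langle R(v,z)z,v\rangle + \bigO(|z|^3)\,,
\end{equation}
where $R$ is the curvature tensor at $x$ and $z$ is identified with $\sum_i z_iE_i(0)$. The quadratic form $(t,z) \mapsto \langle R(v,z)z,v\rangle$ has trace $\Ric_x(v,v)$.

\emph{Freezing the metric.} On $U = \{|(t,z)| < 10\epsilon\}$, define $\bar g(t,z) := g(0,z)$. Both $g$ and $\bar g$ equal $I + \bigO(\epsilon^2)$ on $U$. For either metric, the $\epsilon$-balls about $x$ and $y$ therefore lie in $\{|(t,z)| < 3\epsilon\}$, and a path between two points of this set that reaches $\partial U$ is longer than the coordinate segment. So we may compute all distances inside $U$. Let $\bar\mu_x,\bar\mu_y$ be the normalized $\bar g$-volume measures on the two $\bar g$-balls, and let $\bar W$ be their Wasserstein distance for $\bar g$.

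By \eqref{eq:fermi}, the second-order Taylor polynomial of $g$ at the origin does not involve $t$. Hence $\bar g = g + \bigO(\epsilon^3)$ on $U$, and passing from $g$ to $\bar g$ multiplies lengths and volumes by $1 + \bigO(\epsilon^3)$. Each $\bar g$-ball thus lies between concentric $g$-balls of radii $\epsilon(1 \pm C\epsilon^3)$, whose volumes have ratio $1 + \bigO(\epsilon^3)$. It follows that $\bar\mu_x,\bar\mu_y$ differ from $\mu_x^M,\mu_y^M$ by $\bigO(\epsilon^3)$ in total variation. All distances in $U$ are $\bigO(\epsilon)$, so
\begin{equation}\label{eq:frozen}
    W_1^M(\mu_x^M,\mu_y^M) = \bar W + \bigO(\epsilon^4)\,.
\end{equation}
The same comparison between $\bar g$ and the Euclidean metric shows that $\bar\mu_x$ differs from $\lambda_\epsilon$ by $\bigO(\epsilon^2)$ in total variation. Since $a - 1 = \bigO(\epsilon^2)$ on $U$, \eqref{eq:fermi} and \eqref{eq:trace} give
\begin{equation}\label{eq:speed}
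    \int a \, d\bar\mu_x = 1 - \frac{\epsilon^2 \Ric_x(v,v)}{2(n+2)} + \bigO(\epsilon^3)\,.
\end{equation}

\emph{Upper bound.} The translation $(t,z) \mapsto (t+\ell,z)$ preserves $\bar g$, so it carries $\bar\mu_x$ to $\bar\mu_y$. It moves $(t,z)$ along a path of length $\ell\,a(z)$. Therefore $\bar W \leq \ell \int a \, d\bar\mu_x$.

\emph{Lower bound.} Let $f(t,z) = t\,a(z)$, and take gradients and norms with respect to $\bar g$. The unit vector field $e = \partial_t/a$ satisfies $df(e) = 1$, so $\nabla f - e$ is orthogonal to $e$. By \eqref{eq:fermi}, $df = a\,dt + t\,da = dt + \bigO(\epsilon^2)$ on $U$, so both $\nabla f$ and $e$ equal $\partial_t + \bigO(\epsilon^2)$. Thus
\[
    |\nabla f|^2 = 1 + |\nabla f - e|^2 = 1 + \bigO(\epsilon^4)\,.
\]
Using the translation again, and then \eqref{eq:lipschitz} for $\bar g$, we get
\[
    \ell \int a \, d\bar\mu_x = \int f \, d\bar\mu_y - \int f \, d\bar\mu_x \leq \big(1 + \bigO(\epsilon^4)\big)\bar W\,.
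\]
The two bounds give $\bar W = \ell \int a \, d\bar\mu_x + \bigO(\epsilon^5)$. Together with \eqref{eq:frozen} and \eqref{eq:speed}, this proves the theorem.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ALP}
M.~Arnaudon, X.-M. Li, and B.~Petko.
Coarse Ricci curvature of weighted Riemannian manifolds.
\emph{Trans. Amer. Math. Soc.}, 378(9):6353--6399, 2025.

\bibitem{bernstein}
M.~Bernstein, V.~de Silva, J.~C. Langford, and J.~B. Tenenbaum.
Graph approximations to geodesics on embedded manifolds.
Technical report, Stanford University, 2000.

\bibitem{boissard}
E.~Boissard and T.~Le Gouic.
On the mean speed of convergence of empirical and occupation measures in Wasserstein distance.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 50(2):539--563, 2014.

\bibitem{dudley}
R.~M. Dudley.
The speed of mean Glivenko-Cantelli convergence.
\emph{Ann. Math. Statist.}, 40:40--50, 1969.

\bibitem{GGHS}
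N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein, and D.~Slep\v{c}ev.
Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator.
\emph{Found. Comput. Math.}, 20:827--887, 2020.

\bibitem{trillos_weber}
N.~Garc\'ia Trillos and M.~Weber.
Continuum limits of Ollivier's Ricci curvature on data clouds: pointwise consistency and global lower bounds.
arXiv:2307.02378, 2023.

\bibitem{HB}
A.~Hickok and A.~J. Blumberg.
Discrete scalar curvature as a weighted sum of Ollivier-Ricci curvatures.
arXiv:2510.04936, 2025.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{ollivier}
Y.~Ollivier.
Ricci curvature of Markov chains on metric spaces.
\emph{J. Funct. Anal.}, 256(3):810--864, 2009.

\bibitem{hoorn}
P.~van der Hoorn, G.~Lippner, C.~Trugenberger, and D.~Krioukov.
Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds.
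\emph{Discrete Comput. Geom.}, 70:671--712, 2023.

\end{thebibliography}

\end{document}
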